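# Two-View Bundle Adjustment with Angular Error: Certified Global Optima in Smoothed Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast optimality certificates for the relative pose between two calibrated cameras concern the sum of squared epipolar errors. This cost is a surrogate for the reprojection error minimized by bundle adjustment, it is sensitive to wrong matches, and its certificates may be inconclusive.

This work treats the reprojection error itself, in its angular form and without cheirality constraints. We give a deterministic algorithm that returns, for every input, a pose and a lower bound on the global minimum that is within $2^{-L}$ of the cost of that pose. If the $N$ correspondences are independent with densities at most $N^c$, where $c>0$ is an absolute constant, then with probability at least $1-N^{-c}$ it uses $N\,\mathrm{poly}(L,\log N)$ operations on real numbers. This covers every scene and motion at any fixed positive noise level. The same algorithm minimizes the truncated epipolar error. For a fixed threshold and density bound, and with any fixed probability below one, it then uses $N^{5/4}\mathrm{poly}(L,\log N)$ operations, provided that a fixed fraction of the matches is uniformly random.

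**Index Terms:** Relative Pose problem; bundle adjustment; optimality certification; truncated least squares; smoothed analysis

## I. Introduction

The Relative Pose problem (RPp) asks for the rotation and the translation direction between two central, calibrated cameras, given $N$ pairs of bearing vectors $(\boldsymbol f_i,\boldsymbol f_i')$. Its reference solution is two-view bundle adjustment, which minimizes the squared reprojection error over the pose and the world points [1]. For angular errors the points can be eliminated in closed form [2], [3]. What remains is a non-convex, non-smooth sum of $N$ square roots, and local minima of the reprojection error are a known difficulty, notably under forward motion [4].

Certifiable methods therefore work with the epipolar error, a quadratic form in the essential matrix given by a $9\times9$ data matrix. They include semidefinite relaxations [5]–[7] and fast dual certifiers [8]. Garcia-Salguero and Gonzalez-Jimenez [9] derive from such a certifier a spectral condition that is sufficient for optimality up to a tolerance. Their work is our starting point. It motivates the epipolar problem as a step toward bundle adjustment, but does not certify the latter. It also removes wrong matches beforehand, and its condition fails more often as the noise grows.

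Less is known about the other costs; see the survey [10]. Hartley and Kahl [11] minimize the largest reprojection error by branch and bound. Zeng *et al.* [12] give an estimator that is statistically optimal as $N\to\infty$, which is different from certifying the minimizer of a given instance. Robust costs are handled by branch and bound [13], [14], or by enumerating inlier sets in $O(N^{d+1})$ time for a model with $d$ parameters [15], which is $O(N^6)$ here.

Precision matters in this setting. At noise level $\sigma$ the optimal cost is of order $N\sigma^2$, while one unit of log-likelihood corresponds to about $\sigma^2$. A guarantee with a fixed relative error is thus too coarse for large $N$, and we ask for a running time polynomial in the *number of bits* of accuracy.

### A. Contributions

We show that noisy two-view bundle adjustment with angular error can be solved and certified, to any number of bits, in near-linear time (Theorem 3.1). The only assumption is that the matches are independent with bounded densities. Planar scenes, pure rotation, forward motion and large noise are all allowed. The assumption affects the running time only, and the returned bound is valid for every input. We also obtain the exponent $5/4$ for the truncated epipolar error when some of the matches are uniformly random (Theorem 4.1). To our knowledge, neither bound has appeared before.

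The proof has two parts. First, noise separates the global minimum from all distant poses by a margin of order $\sqrt N$, even when the expected cost is flat. Second, the cost can be enclosed to that accuracy over the whole pose space at once, in near-linear time.

The noise model is that of smoothed analysis [16], in the bounded-density form of Beier and Vöcking [17]. They also use a gap between the optimum and its competitors, for discrete problems with linear objectives. We obtain the gap by partially resampling the data, a device familiar from the study of random landscapes [18]. The enclosure borrows local expansions from the fast multipole method [19], coarsening on shrinking domains from fast backprojection [20], and moment-preserving reduction of point sets from [21].

The results are asymptotic. The constants are large, and no implementation is claimed.

### B. Notation

A match is a point $z=(\boldsymbol f,\boldsymbol f')$ of $\mathcal M=\mathcal S^2\times\mathcal S^2$. Volumes and densities refer to the uniform probability measure on $\mathcal M$. The letters $C,c$ denote positive absolute constants that may change from line to line. We assume $N\ge2$ and $L\ge\log_2N+3$. An *operation* is an arithmetic operation, square root or comparison on real numbers.

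## II. Relative Pose Problem and Preliminaries

### A. The two costs

Let $\mathcal E=\{[\boldsymbol t]_\times\boldsymbol R:\boldsymbol t\in\mathcal S^2,\ \boldsymbol R\in\mathrm{SO}(3)\}$. A *pose* is an element of $\mathcal E$ up to sign, and
$$\operatorname{dist}(\boldsymbol E,\boldsymbol E')=\min_\pm\|\boldsymbol E\pm\boldsymbol E'\|_{\rm F}\le2 .$$
The epipolar error of a match is $\epsilon=\boldsymbol f'^T\boldsymbol E\boldsymbol f$.

The *angular reprojection error* of a match is the infimum, over world points, of the sum of the squared sines of the angles between the two observed bearings and the two viewing lines. The point is not required to lie in front of the cameras. If it is confined to the plane through the baseline with unit normal $\boldsymbol n\perp\boldsymbol t$, the infimum is $(\boldsymbol n^T\boldsymbol R\boldsymbol f)^2+(\boldsymbol n^T\boldsymbol f')^2$. Minimizing over $\boldsymbol n$ gives the smaller eigenvalue of a $2\times2$ matrix with trace $A$ and determinant $\epsilon^2$ [2], [3]:
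$$g_{\boldsymbol E}(z)=\tfrac12\Big(A-\sqrt{A^2-4\epsilon^2}\Big),\qquad A=\|\boldsymbol E\boldsymbol f\|^2+\|\boldsymbol E^T\boldsymbol f'\|^2 . \tag{BA}$$
The *truncated epipolar error* with threshold $0<\tau\le1/10$ is
$$g_{\boldsymbol E}(z)=\min(\epsilon^2,\tau^2). \tag{TLS}$$
In both cases the problem is
$$F^\star=\min_{\boldsymbol E\in\mathcal E}F(\boldsymbol E),\qquad F(\boldsymbol E)=\sum_{i=1}^Ng_{\boldsymbol E}(z_i).$$
We write $\boldsymbol E^\star$ for a minimizer, chosen measurably.

### B. A common form

Let $\boldsymbol U(x,y)$ consist of the first two columns of the rotation with quaternion $(1,x,y,0)$. For $(x,y)\in[-1,1]^2$, the third column covers the upper hemisphere. Let $\boldsymbol O(s)$ be the plane rotation by $2\arctan s$, optionally multiplied by $\operatorname{diag}(1,-1)$. The two choices give two rational immersions
$$\boldsymbol E(\theta)=\boldsymbol U(\theta_1,\theta_2)\,\boldsymbol O(\theta_5)\,\boldsymbol U(\theta_3,\theta_4)^T,\qquad\theta\in[-1,1]^5,$$
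which together cover all poses. A *box* $B$ is a dyadic subcube of one of these two cubes, and $\theta_B$ is its center.

Regard $a=\boldsymbol O(\theta_5)\boldsymbol U(\theta_3,\theta_4)^T\boldsymbol f$ and $b=\boldsymbol U(\theta_1,\theta_2)^T\boldsymbol f'$ as complex numbers. Then $\epsilon=\operatorname{Re}(a\bar b)$, and $|a^2-b^2|^2=(|a|^2+|b|^2)^2-4\epsilon^2$. Both costs thus take the form
$$g=\tfrac12(A-|\zeta|),\qquad (A,\zeta)=\begin{cases}(|a|^2+|b|^2,\ a^2-b^2)&\text{for (BA)},\\ (\epsilon^2+\tau^2,\ \epsilon^2-\tau^2)&\text{for (TLS)}.\end{cases}\tag{1}$$
Write $A_i(\theta)$ and $\zeta_i(\theta)$ for the values at $z_i$. We use three properties.

**(P1)** The functions $A,\operatorname{Re}\zeta,\operatorname{Im}\zeta$ are polynomials of degree at most 4 in $z$, and $|\zeta|\le2$. In $\theta$ they are polynomials of bounded degree over a common denominator, which lies in $[1,C]$ on the cube. They extend holomorphically, with bounded derivatives, to all complex $\theta$ within $1/10$ of the cube in each coordinate. In particular, $\sum_iA_i$ is a rational function of bounded degree, computable in $O(N)$ operations.

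**(P2)** There is a constant $C_0$ such that, for every pose and every $h$, at most $C_0$ boxes of half-width $h$ contain a pose within distance $h$ of it. This holds because an immersion of a compact cube is bi-Lipschitz on each of finitely many pieces that cover the cube.

**(P3)** The mean of $g_{\boldsymbol E}$ over $\mathcal M$ does not depend on $\boldsymbol E$, and $|g_{\boldsymbol E}-g_{\boldsymbol E'}|\le C\operatorname{dist}(\boldsymbol E,\boldsymbol E')$. Indeed, $\mathcal E$ is a compact orbit of $\mathrm{SO}(3)^2$. Replacing $\boldsymbol E$ by $\boldsymbol E'$ therefore amounts to rotating the two bearings by angles at most $C\operatorname{dist}(\boldsymbol E,\boldsymbol E')$, and (1) is Lipschitz in $z$.

### C. Tools from real algebraic geometry

We use the following published facts.

**(T1)** In a fixed number of variables, the realizable sign vectors of $s$ polynomials of degree at most $d$ can be listed in $(sd)^{O(1)}$ operations. On the four-dimensional variety $\mathcal M$, $s$ polynomials of bounded degree realize $O(s^4)$ sign vectors [22].

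**(T2)** The $\varrho$-neighborhood in $\mathcal M$ of a semialgebraic subset of dimension at most 3 and bounded description complexity has volume $O(\varrho)$ [23]. Applying this to the boundary, a semialgebraic subset of bounded complexity that contains no ball of radius $\varrho$ has volume $O(\varrho)$.

**(T3)** A semialgebraic function of one variable that tends to 0 as $s\downarrow0$ is $O(s^c)$ for some $c>0$ [24].

## III. A Certified Optimum in Near-Linear Time

The main result is the following.

**Theorem 3.1 (Certified bundle adjustment).** There is a deterministic algorithm that, for any $N$ matches and the cost (BA), returns a pose $\hat{\boldsymbol E}$ and a number $F_{\rm low}$ with
$$F_{\rm low}\le F^\star\le F(\hat{\boldsymbol E})\le F_{\rm low}+2^{-L}.\tag{2}$$
It always stops within $(NL)^C$ operations. If the matches are independent with densities at most $\Lambda$, then for every $\beta\in(0,1)$, with probability at least $1-\beta$, it stops within
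$$\big(N+N^{5/6}(\Lambda/\beta)^C\big)L^C\tag{3}$$
operations. The densities may differ from match to match, and the algorithm is given neither $\Lambda$ nor $\beta$.

**Corollary 3.1.1.** There is $c>0$ with the following property. Fix arbitrary noise-free bearings, and perturb each independently by von Mises–Fisher noise of concentration $\sigma^{-2}$, where $\sigma\ge N^{-c}$. With probability at least $1-N^{-c}$, the algorithm stops within $NL^C$ operations.

*Proof.* The density of a match is at most $\Lambda=(1+2\sigma^{-2})^2\le9N^{4c}$. Take $\beta=N^{-c}$ in (3), with $c$ small enough. ∎

**Corollary 3.1.2.** For every input, the condition $F(\boldsymbol E)\le F_{\rm low}+2^{-L}$ holds for all global minimizers, and it holds only for poses whose cost is within $2^{-L}$ of $F^\star$.

*Proof.* Both statements follow from (2). ∎

The rest of this section proves Theorem 3.1. Subsections A and B are deterministic and apply to both costs. Subsection C contains the probabilistic argument.

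### A. Enclosing the minimum over a box

Fix a degree $\ell=\lceil CL\rceil$ with $C$ large. If a function is holomorphic and bounded by $M$ on a ball or polydisc, its Taylor polynomial of degree $\ell$ at the center has error at most $M2^{-\ell}$ on the concentric set of half the size. We apply this to the Euclidean norm. For real $u_0\in\mathbb R^2\setminus\{0\}$,
$$\sqrt{u_1^2+u_2^2}\ \text{ is holomorphic and bounded by }2\|u_0\|\text{ on }\{u\in\mathbb C^2:\|u-u_0\|\le\|u_0\|/5\},\tag{4}$$
because there $\big|u_1^2+u_2^2-\|u_0\|^2\big|\le0.44\|u_0\|^2$.

Let $K\ge40$ be a large constant. Match $i$ is *near* a box $B$ of half-width $h$ if $|\zeta_i(\theta_B)|\le Kh$, and *far* from it otherwise.

**Lemma 3.2.** On $B$, near matches satisfy $|\zeta_i|\le2Kh$ and far matches satisfy $|\zeta_i|>h$. For a far match, the Taylor polynomial of $|\zeta_i|$ of degree $\ell$ at $\theta_B$ has error at most $C2^{-\ell}$ on $B$, and it is computable in $L^C$ operations.

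*Proof.* By (P1), and for $K$ large, $\zeta_i$ moves by at most $Kh/5$ from its central value on $B$. This gives the first statement. If the match is far, then $Kh<2$, so $2h<1/10$. The same bound $Kh/5$ then holds for the extension of $(\operatorname{Re}\zeta_i,\operatorname{Im}\zeta_i)$ to the polydisc of radius $2h$, and (4) applies. The coefficients are obtained by arithmetic on truncated power series. ∎

**Lemma 3.3 (Few near matches).** Suppose that at most $k\ge1$ matches are near $B$. In $(N+k^C)L^C$ operations one can compute a lower bound on $\min_BF$, and a pose in $B$ whose cost exceeds that bound by at most $2^{-L}$.

*Proof.* Replace the far terms $|\zeta_i|$ by their Taylor polynomials and add them up. For a near term put $y=|\zeta_i|^2$. Replace $\sqrt y$ by 0 when $y\le4^{-\ell}$. On each of the $O(\ell)$ intervals $(2^j,2^{j+1}]$ that cover $(4^{-\ell},4]$, replace it by its Taylor polynomial of degree $\ell$ at the midpoint. The resulting function is within $CN2^{-\ell}$ of $F$ on $B$.

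The signs of $O(k\ell)$ polynomials of bounded degree in $\theta$ determine which pieces are used. For each sign vector, the function is rational of degree $O(\ell)$. By (T1), we can therefore decide in $(kL)^C$ operations whether it takes a value below a given number on a given sub-box. Bisect on the value and then on the coordinates, using $O(L)$ steps. Since $F$ is $CN$-Lipschitz, this gives the bound and the pose. ∎

Large boxes have many near matches. The next lemma handles them, with an error controlled by
$$\nu(s)=\max_\theta\ \#\{i:|\zeta_i(\theta)|\le s\}.$$
Its main feature is that $N$ and the number $r^5$ of sub-boxes are added in the cost, and not multiplied.

**Lemma 3.4 (Multilevel enclosure).** Let $B$ have half-width $h$, let $r=2^J\le4N^2$ with $J\ge0$ an integer, and put $\eta=h/r$. In $(N+r^5)L^C$ operations one can compute an interval that contains $\min_BF$ and has length at most $C\eta\,\nu(C\eta)+2^{-L}$.

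*Proof.* Subdivide $B$ into a tree of depth $J$ in which each inner node has 32 children. The leaves have half-width $\eta$. Put $\vartheta=\eta/(J+12)$.

Each node receives from its parent a polynomial and a list of matches with nonnegative weights $w_i$. The root receives the zero polynomial and all matches with weight 1. A node $D$ of half-width $h_D$ performs three steps.

1. *Absorb.* Remove the matches that are far from $D$, and add their weighted Taylor polynomials to the polynomial.
2. *Group.* Partition the remaining matches so that $\sup_D|\zeta_i-\zeta_j|\le\vartheta$ within each group.
3. *Reduce.* Change the weights within each group, keeping them nonnegative, so that only $O(\ell^6)$ are nonzero and $\sum_iw_iP(z_i)$ is unchanged for every polynomial $P$ of degree at most $4\ell$. Delete the matches of weight zero.

*Cost.* By (P1) and polynomial interpolation, there is a grid of $O(1)$ points in $D$ such that $\sup_D|\zeta_i-\zeta_j|$ is at most $C$ times the maximum over the grid. The constant does not depend on $D$, since degrees are preserved by rescaling. In step 2 we round the real and imaginary parts of the grid values down to multiples of $c\vartheta$, and group the matches with equal results.

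These values are at most $2Kh_D$ in modulus. The group of a match $z$ is hence determined by the signs of $O(h_D/\vartheta)$ polynomials of degree at most 4 in $z$. By (T1) there are $O((h_D/\vartheta)^4)$ groups.

Step 3 is Carathéodory's reduction. Let $q=O(\ell^6)$ be the number of monomials of degree at most $4\ell$ in the six coordinates of $z$. While a group has more than $q$ members, take $q+1$ of them and find a linear relation among their monomial vectors. Move their weights along this relation until one weight vanishes. Each deletion costs $L^C$ operations.

Thus each of the $32^j$ nodes at depth $j$ passes on at most $(r/2^j)^4L^C$ matches. Summing over $j\le J$, and adding the work at the root, gives $(N+r^5)L^C$ operations.

*Error.* Fix a leaf and a point $\theta$ in it, and let $W$ be the total weight of the final list at that leaf. Along the path from the root we follow the value at $\theta$ of the polynomial plus $\sum_iw_i|\zeta_i|$. Initially it equals $\sum_{i=1}^N|\zeta_i(\theta)|$. The total weight never increases, so step 1 changes it by at most $CN2^{-\ell}$ per node.

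For step 3, consider a group of total weight $w$ and fix a member $j$.

- If $|\zeta_j(\theta)|\ge10\vartheta$, then (4) approximates $|\zeta|$ within $C2^{-\ell}$, on the disc of radius $\vartheta$ about $\zeta_j(\theta)$, by a polynomial of degree $\ell$ in $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$. This is a polynomial of degree at most $4\ell$ in $z$, so its weighted sum is preserved. The change is at most $Cw2^{-\ell}$.
- Otherwise call the group *singular*. Its total weight is preserved, so the change is at most $\vartheta w$.

Step 3 moves weight only within groups. The value $\zeta(\theta)$ attached to any portion of weight therefore moves by at most $\vartheta$ per node. Weight in a singular group has $|\zeta(\theta)|\le11\vartheta$, and afterwards it always has $|\zeta(\theta)|\le(11+J)\vartheta\le\eta$. By Lemma 3.2 it is never absorbed, so it reaches the leaf. The singular groups at any one node hence weigh at most $W$, and their total contribution is at most $(J+1)\vartheta W\le\eta W$.

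Finally, discard the list at the leaf, which changes the value by at most $2K\eta W$. The polynomial $P_{\rm leaf}$ then satisfies, throughout the leaf,
$$\Big|\sum_{i=1}^N|\zeta_i|-P_{\rm leaf}\Big|\le(2K+1)\eta W+C(J+1)N2^{-\ell}.\tag{5}$$
The algorithm knows the right-hand side. By (T1) and bisection, it encloses the minimum of $\frac12(\sum_iA_i-P_{\rm leaf})$ on the leaf within $2^{-L-1}$ in $L^C$ operations, and it widens this interval by the bound (5). It returns the smallest lower end and the smallest upper end over all leaves.

It remains to bound $W$. At the center of a leaf, all matches in its list have $|\zeta|\le K\eta$. Their weight comes from original matches with $|\zeta|\le K\eta+(J+1)\vartheta$ at that point. Hence $W\le\nu((K+1)\eta)$. ∎

### B. The algorithm

Put $\gamma=2$ for (BA) and $\gamma=1$ for (TLS). This is the codimension of the set $\{\zeta=0\}$ in $\mathcal M$.

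The algorithm makes attempts with budgets $R=1,2,4,\dots$ until one succeeds. An attempt takes as $r$ the least power of two with $r\ge RN^{1/(2+2\gamma)}$. It starts with the two cubes as its active boxes and repeats the following steps.

1. If every active box has at most $R$ near matches, apply Lemma 3.3 to each. Return the smallest lower bound and the pose that accompanies it.
2. Replace the active boxes by their children and apply Lemma 3.4 to each. Discard those whose lower end exceeds the smallest upper end.
3. Abandon the attempt if more than $C_0$ boxes remain, or if their half-width is below $1/N$.

A box that contains a global minimizer is never discarded, so any output satisfies (2). An attempt with $R\ge N$ succeeds at once. Each attempt handles $O(\log N)$ boxes, and so it costs at most
$$\big(N+N^{5/(2+2\gamma)}R^C\big)L^C\tag{6}$$
operations. This proves correctness and the worst-case bound for both costs.

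For $\Gamma\ge1$, call an instance *$\Gamma$-regular* if
$$\nu(s)\le\Gamma(Ns^\gamma+1)\quad\text{for all }s>0,\tag{R1}$$
$$F(\boldsymbol E)-F^\star\ge\frac{\sqrt N\,d^{\,1+\gamma/2}}{\Gamma}\quad\text{whenever }d=\operatorname{dist}(\boldsymbol E,\boldsymbol E^\star)\ge\Gamma N^{-1/\gamma}.\tag{R2}$$

**Proposition 3.5.** On a $\Gamma$-regular instance, the algorithm stops within $(N+N^{5/(2+2\gamma)}\Gamma^C)L^C$ operations.

*Proof.* By (6), it suffices to show that an attempt with $R\ge C\Gamma^3$ succeeds. Let $h_0$ be the least power of two with $h_0\ge\Gamma N^{-1/\gamma}$. If $h_0\ge1$, then $N\le4\Gamma^2\le R$ and we are done.

Otherwise consider boxes of half-width $h\in[h_0,1/2]$, and put $t=\sqrt Nh^{1+\gamma/2}/\Gamma$. Since $Nh^\gamma\ge1$, we have $t\ge h/\Gamma\ge1/N\ge8\cdot2^{-L}$. By Lemma 3.4, (R1) and $r^{1+\gamma}\ge R\sqrt N$, the intervals have length at most
$$e=C\Gamma\Big(\frac{Nh^{1+\gamma}}{r^{1+\gamma}}+\frac hr\Big)+2^{-L}\le\frac{C\Gamma^2}{R}\,t+\frac t8<\frac t2 .$$
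A surviving box contains a pose of cost at most $F^\star+2e<F^\star+t$. By (R2), that pose is within distance $h$ of $\boldsymbol E^\star$. By (P2), at most $C_0$ boxes survive. As $h_0\ge1/N$, the attempt is not abandoned at these scales. At $h=h_0$, each box has at most $\nu(Kh_0)\le C\Gamma^3\le R$ near matches, so step 1 returns. ∎

### C. Noise isolates the optimum

We now assume that the matches are independent with densities at most $\Lambda$. Condition (R1) is a counting estimate.

**Lemma 3.6.** Suppose that $\operatorname{vol}\{z:|\zeta|\le s\}\le\omega s^\gamma$ for every $\theta$ and every $s\ge1/N$. Then (R1) holds with $\Gamma=C(\Lambda\omega+\log(N/\beta))$, with probability at least $1-\beta/2$.

*Proof.* Take a $1/N$-net of the two cubes, with $O(N^5)$ points. For a net point and $s\ge1/N$, the number of matches with $|\zeta_i|\le s+C/N$ is a sum of independent indicators with mean at most $C\Lambda\omega Ns^\gamma$. Apply Chernoff's inequality and a union bound over the net and over the values $s=2^j/N\le2$, $j\ge0$. All other $\theta$ follow by (P1), and all other $s$ by monotonicity and $\nu\le N$. ∎

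For (R2) we perturb the data without changing their distribution. The expected minimum is then unchanged, so little can be gained on average by optimizing again. A distant pose that nearly ties with $\boldsymbol E^\star$ would offer a large gain, so such ties must be rare.

**Lemma 3.7 (Near ties are rare).** Let the pairs $(z_i,\tilde z_i)$ be independent, with $\tilde z_i$ distributed as $z_i$. Let $\tilde F$ be the cost of the matches $\tilde z_i$, write $Z=(z_1,\dots,z_N)$, and put
$$m(\boldsymbol E)=\mathbb E\big[\tilde F(\boldsymbol E)-F(\boldsymbol E)\mid Z\big],\qquad\Delta=\mathbb E\sup_{\boldsymbol E}|m(\boldsymbol E)| .$$
Given $Z$, the difference $\tilde F(\boldsymbol E^\star)-\tilde F(\boldsymbol E)$ is a sum of $N$ independent terms. Let $v(\boldsymbol E)$ be its conditional variance, and let $b(\boldsymbol E)$ bound the moduli of the centered terms. For every $t>0$,
$$\Pr\Big[\exists\boldsymbol E:\ F(\boldsymbol E)\le F^\star+t,\ \ v(\boldsymbol E)\ge\max\big(b(\boldsymbol E)^2,144t^2\big)\Big]\le\frac{3\Delta}{t}.\tag{7}$$

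*Proof.* Let $Y=\tilde F(\boldsymbol E^\star)-\min\tilde F\ge0$. Since $\min\tilde F$ and $F(\boldsymbol E^\star)$ have the same distribution, $\mathbb EY=\mathbb E\,m(\boldsymbol E^\star)\le\Delta$.

Fix $Z$ such that $\sup|m|\le t/2$ and the event in (7) occurs, with witness $\boldsymbol E$. Let $X$ be the conditionally centered version of $\tilde F(\boldsymbol E^\star)-\tilde F(\boldsymbol E)$. Then $Y\ge\max(X-2t,0)$. Conditionally on $Z$, we have $\mathbb EX^4\le3v^2+b^2v\le4v^2$, and Hölder's inequality gives
$$\mathbb E|X|\ge v^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt v/2\ge6t .$$
Hence $\mathbb E[Y\mid Z]\ge\frac12\mathbb E|X|-2t\ge t$. Such $Z$ therefore have probability at most $\Delta/t$. By Markov's inequality, $\sup|m|>t/2$ has probability at most $2\Delta/t$. ∎

To apply the lemma, we need different poses to respond differently to the noise, wherever the matches are concentrated.

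**Lemma 3.8.** For the cost (BA), there is $\lambda\ge c\Lambda^{-C}$ such that every match $z$ with density at most $\Lambda$ satisfies
$$\operatorname{Var}\big(g_{\boldsymbol E}(z)-g_{\boldsymbol E'}(z)\big)\ge\lambda^2\operatorname{dist}(\boldsymbol E,\boldsymbol E')^2\qquad\text{for all }\boldsymbol E,\boldsymbol E'.$$

*Proof.* For distinct poses put $\psi=(g_{\boldsymbol E}-g_{\boldsymbol E'})/\operatorname{dist}(\boldsymbol E,\boldsymbol E')$. By (P3), these functions are uniformly bounded and have mean zero on $\mathcal M$. Let $\varrho(s)$ be the supremum of the radii, at most 1, of the chordal balls in $\mathcal M$ on which some such $\psi$ oscillates by at most $2s$. This function of $s$ is semialgebraic. We claim that $\varrho(s)\to0$ as $s\downarrow0$.

Suppose not. By compactness, there are a fixed ball and convergent sequences $\boldsymbol E_k\to\boldsymbol E$, $\boldsymbol E_k'\to\boldsymbol E'$ for which the oscillation of $\psi_k$ on that ball tends to zero. Let $S\subset\mathcal M$ be the set where $\zeta$ vanishes for $\boldsymbol E$ or for $\boldsymbol E'$. Since $\zeta=0$ means $a=\pm b$, the set $S$ has dimension 2, and $\mathcal M\setminus S$ is connected.

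After choosing signs and passing to a subsequence, $\psi_k$ converges on $\mathcal M\setminus S$ to one of the following functions:

- $(g_{\boldsymbol E}-g_{\boldsymbol E'})/\operatorname{dist}(\boldsymbol E,\boldsymbol E')$, if the limit poses differ;
- the derivative $\partial_{\boldsymbol V}g_{\boldsymbol E}$ along a unit tangent vector $\boldsymbol V$ of $\mathcal E$ at $\boldsymbol E$, if they agree.

The limit is real analytic on $\mathcal M\setminus S$ and constant on an open subset, so it is constant. By dominated convergence its mean is zero, so it vanishes.

Write $g=w\epsilon^2$, where $w=2/(A+|\zeta|)$ is positive and smooth off $S$. In the first case, $g_{\boldsymbol E}=g_{\boldsymbol E'}$ everywhere by continuity, and we put $\boldsymbol V=\boldsymbol E'$. In the second case, $2w\,\partial_{\boldsymbol V}\epsilon+\epsilon\,\partial_{\boldsymbol V}w=0$ off $S$, first where $\epsilon\ne0$ and then by continuity. In both cases,
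$$\boldsymbol f'^T\boldsymbol V\boldsymbol f=0\quad\text{whenever }\boldsymbol E\boldsymbol f\ne0\text{ and }\boldsymbol f'^T\boldsymbol E\boldsymbol f=0 .$$
Hence $\boldsymbol V\boldsymbol f\times\boldsymbol E\boldsymbol f=0$ for all $\boldsymbol f$. In bases where $\boldsymbol E=\operatorname{diag}(1,1,0)$, comparing coefficients shows that $\boldsymbol V$ is a multiple of $\boldsymbol E$. In the first case this contradicts $\boldsymbol E'\ne\pm\boldsymbol E$. In the second it contradicts $\boldsymbol V\perp\boldsymbol E$, which holds because the norm is constant on $\mathcal E$. The claim follows.

By (T3), $\varrho(s)\le Cs^c$. By (T2), $\operatorname{vol}\{|\psi-x|\le s\}\le Cs^c$, uniformly in $\psi$ and $x\in\mathbb R$. Choose $s\ge c\Lambda^{-C}$ so that this volume is at most $1/(2\Lambda)$. Then $\psi(z)$ differs from its expectation by more than $s$ with probability at least $1/2$, and we may take $\lambda=s/\sqrt2$. ∎

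**Proposition 3.9.** For the cost (BA), with probability at least $1-\beta$, the instance is $\Gamma$-regular for some $\Gamma\le(L\Lambda/\beta)^C$.

*Proof.* *Condition (R1).* For a uniform match, $a^2$ and $b^2$ are independent, each with planar density $(4\pi|u|\sqrt{1-|u|})^{-1}$ on the unit disc. For $s\le1/2$, restrict this density to $s^2\le|u|\le1-s^4$. This removes mass at most $2s^2$, and leaves a function with squared $L^2$ norm at most $C\log(1/s)$. By the Cauchy–Schwarz inequality, the corresponding part of the density of $a^2-b^2$ is at most $C\log(1/s)$. Therefore $\operatorname{vol}\{|\zeta|\le s\}\le Cs^2\log(1/s)$, and Lemma 3.6 applies with $\omega=C\log N$.

*Condition (R2).* We may assume $\lambda\le1$. Put $G=C(\log N)^{3/2}/(\lambda\beta)$ and $\Gamma_0=CG/\lambda$, with large constants. Fix a power of two $h\in[\Gamma_0/\sqrt N,1]$. Let $\tilde z_i$ be a fresh copy of $z_i$ with probability $p=(h/G)^2$, and let $\tilde z_i=z_i$ otherwise.

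Then $m=p(\mathbb EF-F)$. Hoeffding's inequality on a $1/N$-net gives $\Delta\le Cp\sqrt{N\log N}$. For a pose at distance $d\ge h$ from $\boldsymbol E^\star$, Lemma 3.8 and (P3) give
$$v\ge pN\lambda^2d^2,\qquad b\le Cd .$$
The lower bound on $h$ ensures $v\ge b^2$. Apply Lemma 3.7 with $t=\lambda\sqrt Nh^2/(12G)$. It shows that every pose at distance at least $h$ has cost above $F^\star+t$, except with probability
$$3\Delta/t\le C\sqrt{\log N}/(\lambda G).$$
There are $O(\log N)$ values of $h$, so the total failure probability is at most $\beta/2$. For a given distance $d\ge2\Gamma_0/\sqrt N$, take the largest power of two $h\le\min(d,1)$. It satisfies $h\ge d/2$, which gives (R2) with $\Gamma=4\Gamma_0$. ∎

Propositions 3.5 and 3.9, with $\gamma=2$, give (3) and complete the proof of Theorem 3.1.

*Remark 1.* Condition (R2) concerns the distance to the minimizer of the observed cost, and says nothing about the distance to the true pose. Under pure rotation, for example, there is no true translation direction, and the noise selects one.

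## IV. Introducing Wrong Matches

Theorem 3.1 allows wrong matches, but the least-squares optimum is a poor estimate in their presence. The algorithm also applies to the robust cost (TLS). For its running time we add the assumption that some matches are uniform on $\mathcal M$. The other matches may be correct or wrong in any proportion.

**Theorem 4.1 (Certified truncated least squares).** For the cost (TLS) with $0<\tau\le1/10$, the algorithm satisfies (2) on every input and stops within $(NL)^C$ operations. Suppose that the matches are independent with densities at most $\Lambda$, and that $n\ge N/\Lambda$ of them, unknown to the algorithm, are uniform on $\mathcal M$. Then, with probability at least $1-\beta$, it stops within
$$N^{5/4}\big(L\Lambda/(\tau\beta)\big)^C$$
operations.

Here (R2) is needed down to distances of order $1/N$, and with the larger margin $\sqrt Nd^{3/2}$. Both come from matches that lie just inside the threshold for one pose and outside it for the other.

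**Lemma 4.2.** Let $0<h\le1$ and $\kappa=\tau h/160$, and let $\operatorname{dist}(\boldsymbol E,\boldsymbol E')\ge h/2$. The matches for which
$$\tau-2\kappa\le|\boldsymbol f'^T\boldsymbol E\boldsymbol f|\le\tau-\kappa,\qquad|\boldsymbol f'^T\boldsymbol E'\boldsymbol f|\ge\tau+2\kappa,\qquad\|\boldsymbol E\boldsymbol f\|\ge\tfrac12\tag{8}$$
holds, possibly with $\boldsymbol E$ and $\boldsymbol E'$ exchanged, have volume at least $\kappa/18$.

*Proof.* The projection of a uniform bearing onto a fixed unit vector is uniform on $[-1,1]$. Hence each of the events $\|\boldsymbol E\boldsymbol f\|<1/2$ and $\|\boldsymbol E'\boldsymbol f\|<1/2$ has probability $1-\sqrt3/2$. Both matrices $\boldsymbol E\pm\boldsymbol E'$ have a singular value at least $h/(2\sqrt3)$, so each event $\|(\boldsymbol E\pm\boldsymbol E')\boldsymbol f\|<h/20$ has probability at most $\sqrt3/10$. With probability at least $1/3$, none of these four events occurs. Fix such an $\boldsymbol f$.

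Name the vectors $\boldsymbol E\boldsymbol f$ and $\boldsymbol E'\boldsymbol f$ as $\boldsymbol u,\boldsymbol u'$, in an order and with signs such that $\|\boldsymbol u\|\le\|\boldsymbol u'\|$ and $\boldsymbol u^T\boldsymbol u'\ge0$. Write $\boldsymbol u'=\mu\boldsymbol u+\boldsymbol w$ with $\boldsymbol w\perp\boldsymbol u$. For $x\in[\tau/2,\tau]$, the circle $\boldsymbol u^T\boldsymbol f'=x$ on the unit sphere has radius at least $0.8$. On at least one third of it,
$$\boldsymbol u'^T\boldsymbol f'-x\ge(\mu-1)x+0.4\|\boldsymbol w\|.\tag{9}$$

If $\mu\ge1$, the right-hand side is at least $\frac\tau2\|\boldsymbol u'-\boldsymbol u\|$. If $\mu<1$, then $\|\boldsymbol u\|\le\|\boldsymbol u'\|$ gives $(1-\mu)\|\boldsymbol u\|\le\|\boldsymbol w\|$, and the right-hand side is at least $0.2\|\boldsymbol w\|\ge0.1\|\boldsymbol u'-\boldsymbol u\|$. In both cases it is at least $\tau h/40=4\kappa$. Finally, $x\in[\tau-2\kappa,\tau-\kappa]$ has probability at least $\kappa/2$. The total volume is thus at least $\frac13\cdot\frac13\cdot\frac\kappa2$. ∎

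*Proof of Theorem 4.1.* Correctness and the worst-case bound were shown in Section III-B. By Proposition 3.5 with $\gamma=1$, it remains to prove regularity with $\Gamma\le(L\Lambda/(\tau\beta))^C$.

*Condition (R1).* For a uniform match and given $\boldsymbol f$, the error $\epsilon$ is uniform on $[-\|\boldsymbol E\boldsymbol f\|,\|\boldsymbol E\boldsymbol f\|]$. Its density is hence at most $\mathbb E\,(2\|\boldsymbol E\boldsymbol f\|)^{-1}=\pi/4$. Since $|\zeta|\le s$ implies $\big||\epsilon|-\tau\big|\le s/\tau$, Lemma 3.6 applies with $\omega=\pi/\tau$.

*Condition (R2).* With large constants, put
$$G=\frac{C\log^3N}{\tau^2\beta^2},\qquad\Gamma_0=\frac{CG\Lambda\log(N/\beta)}{\tau^3}.$$
Fix a power of two $h\in[\Gamma_0/N,1]$, and let $\delta=\tau h/G$ and $\kappa=\tau h/160$. Then
$$1/N\le\delta\le\kappa/2,\qquad N^{-2}\le\kappa/4,\qquad n\delta\ge C\log(N/\beta),\qquad n\tau^3h\ge C .$$
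For each of the $n$ uniform matches, obtain $\tilde z_i$ by rotating $\boldsymbol f_i'$ through $\pm\delta$ about a coordinate axis. The six choices are equally likely and independent across matches. Leave the other matches unchanged. This preserves the distribution of every match.

We first bound $\Delta$. For fixed $\boldsymbol E$, the quantity $m(\boldsymbol E)$ is a sum of $n$ independent terms of mean zero and modulus at most $C\delta$. If $\big||\epsilon|-\tau\big|>\delta$, the term is an average of symmetric second differences of a smooth function, and its modulus is at most $C\delta^2$. The remaining case has probability at most $\pi\delta$. Each term therefore has variance at most $C\delta^3$. Bernstein's inequality on an $N^{-2}$-net of $\mathcal E$ gives
$$\Delta\le C\big(\sqrt{n\delta^3\log N}+\delta\log N\big)\le C\sqrt{n\delta^3\log N}.\tag{10}$$

We next bound $v$. By Lemma 4.2 and Chernoff's inequality, every pair of net points at distance at least $h/2$ has at least $n\kappa/36$ uniform matches satisfying (8) in one of the two orders. This holds for all pairs and all $h$ simultaneously, except with probability $\beta/4$.

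Assume this event. Let $\boldsymbol E$ be at distance at least $h$ from $\boldsymbol E^\star$, and take a match that satisfies (8) for their nearest net points. Passing from the net points to the two poses, and rotating $\boldsymbol f'$, changes each epipolar error by at most $3\kappa/4$. Thus, after any of the six rotations, one pose $\boldsymbol E_{\rm in}\in\{\boldsymbol E,\boldsymbol E^\star\}$ has an error $\tilde\epsilon$ of fixed sign with $\tau/2\le|\tilde\epsilon|<\tau$, and the other pose is truncated. The difference of the two costs is $\pm(\tilde\epsilon^2-\tau^2)$.

The two rotations about axis $j$ give values of $\tilde\epsilon$ that differ by $2\sin\delta$ times the modulus of the $j$-th coordinate of $\boldsymbol f'\times\boldsymbol E_{\rm in}\boldsymbol f$. This vector has norm at least $0.4$. Two of the six cost differences are therefore at least $c\tau\delta$ apart. Summing the conditional variances over these matches gives
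$$v(\boldsymbol E)\ge c\,n\tau^3h\,\delta^2,\qquad b(\boldsymbol E)\le C\delta ,$$
and in particular $v\ge b^2$.

Apply Lemma 3.7 with $t=c\delta\sqrt{n\tau^3h}$, where $c$ is small enough that $v\ge144t^2$. Our choice of $\Gamma_0$ gives $t\ge\sqrt Nh^{3/2}/\Gamma_0$. By (10), the exceptional probability is at most
$$3\Delta/t\le C\tau^{-1}\sqrt{\log N/G}.$$
Its sum over the $O(\log N)$ values of $h$ is at most $\beta/4$. As in Proposition 3.9, (R2) follows with $\Gamma=4\Gamma_0$. ∎

## V. Conclusion

Two-view bundle adjustment with angular error can be solved and certified to any number of bits in smoothed near-linear time, with no assumption on the scene or the motion. The lower bound is valid for every input, so the resulting optimality test is never inconclusive beyond the chosen precision. The same method certifies the truncated epipolar error with exponent $5/4$, when a fraction of the matches is uniform on the two spheres.

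The near-linear bound needs noise that does not vanish too quickly with $N$. It therefore complements conditions such as that of [9], which work best when the noise is small. We have not treated pixel errors or cheirality constraints. It also remains open whether the truncated problem admits a near-linear certificate, and whether its uniform matches can be dispensed with.
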